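# Limits of Generalization for Non-Orthonormal Symplectic Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic model order reduction requires a symplectic reduced-order basis (ROB), which is commonly fitted to snapshots with the Proper Symplectic Decomposition (PSD). Buchfink, Bhatt and Haasdonk admitted non-orthonormal ROBs, observed smaller errors on training and test data, and asked whether the global optimum can be reached. We determine how closely any technique can approach the optimum on test data. The $m$ snapshots are drawn independently from an arbitrary distribution on the unit ball of $\mathbb R^{2n}$, and the mean squared symplectic projection error is compared with its infimum over all symplectic ROBs of the same size $2k$. For $n\ge4k$ and $m\ge2k$, the smallest achievable worst-case expected excess is of order $(k/m)^{1/3}+(k/n)^{1/2}$, up to a factor $(\ln m)^{1/3}$ in the first term. Thus the square-root rate of orthonormal bases is lost, and a worst-case error remains that no number of snapshots removes. For fixed $k$, both effects persist for techniques that may use up to $4k-2$ columns, and both vanish at $4k$ columns. A global minimizer of a regularized PSD attains the upper bound. For $m\ge 4k\ln(8k)$, the unregularized PSD and the PSD SVD-like decomposition have unbounded worst-case test error.

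**Keywords:** symplectic model order reduction; proper symplectic decomposition; non-orthonormal bases; minimax lower bounds

## 1 Introduction

Model order reduction (MOR) replaces a large parametric model by a small one that is built from a few solutions, the snapshots. The small model is then evaluated for new parameters, so its value depends on how well it represents states outside the training set.

For Hamiltonian systems, symplectic MOR [13, 11] keeps the structure of the equations by projecting with a symplectic reduced-order basis (ROB). The Proper Symplectic Decomposition (PSD) [13] asks for the ROB with the smallest symplectic projection error on the snapshots. Buchfink, Bhatt and Haasdonk [4] proved that the PSD Complex SVD solves this problem among orthonormal, symplectic ROBs. They also derived a non-orthonormal technique, the PSD SVD-like decomposition, from a factorization of Xu [17]. It improved on the orthonormal, symplectic techniques for both training and test data in their experiments, and they left open how to reach the global optimum.

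Later work established optimality for a special class of linear systems [5] and treated the PSD by Riemannian optimization [2, 6, 10]. Randomized versions of the Complex SVD come with error bounds for a given snapshot matrix [8, 9]. The test error, on the other hand, is well understood for the Proper Orthogonal Decomposition (POD). With $m$ independent, bounded snapshots, a POD basis of size $2k$ is optimal up to $O(\sqrt{k/m})$ in every dimension, see [3, 14, 15] for this and finer results. These analyses concern orthogonal projections. Symplectic projections can have arbitrarily large norm, and we know of no earlier upper or lower bound on their excess test error.

The present paper gives both. For distributions on the unit ball of $\mathbb R^{2n}$, let $\Delta_{\max}$ be the worst-case expected amount by which the mean squared projection error of a technique exceeds the optimum of size $2k$. For $n\ge4k$ and $m\ge2k$, we prove

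$$
2^{-10}\left[\Big(\frac km\Big)^{1/3}+\Big(\frac kn\Big)^{1/2}\right]\le\inf\Delta_{\max}\le160\left[\Big(\frac{k\ln m}{m}\Big)^{1/3}+\Big(\frac kn\Big)^{1/2}\right].\tag{1}
$$

The infimum runs over all techniques that return $2k$ columns, regardless of their computational cost. The upper bound is attained by solving the PSD after a multiple of the identity has been appended to the snapshot matrix. We further show that a technique can have small $\Delta_{\max}$ for large $m$ only if it leaves the span of the snapshots and their rotations by the Poisson matrix.

The same tools sharpen the comparison with the POD in [4, Section 3.3], where the POD error $\tau$ of size $2k$ is matched with $4k$ symplectic columns. For normalized snapshot matrices of rank at most $n-3k$, we show that the optimal error with only $2k$ columns is at most $4\tau^{1/3}$. For $n\ge7k$, no size below $4k$ gives a better exponent.

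Section 2 fixes the setting. Section 3 analyses the regularized PSD. Section 4 proves the lower bounds and combines the results, and Section 5 concludes.

## 2 Symplectic basis generation from random snapshots

### 2.1 Symplectic projections

Let $J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$ be the Poisson matrix, abbreviated by $J$. We assume $n\ge3k$ throughout. A ROB $V\in\mathbb R^{2n\times2k}$ is *symplectic* if $V^TJV=J_{2k}$. Its symplectic projection and the complementary projection are

$$P=VJ_{2k}^TV^TJ,\qquad Q=I-P.$$

The matrix $P$ projects onto $\mathcal V=\operatorname{colspan}V$ along $(J\mathcal V)^\perp$ and satisfies $JP=P^TJ$. The spans of orthonormal, symplectic ROBs are exactly the $J$-invariant subspaces, and for these $P$ is an orthogonal projection [4, Section 3.1].

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norm. For a symmetric matrix $M\succeq0$, we put

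$$|A|_M^2=\operatorname{tr}(A^TMA),\qquad e_M(V)=\operatorname{tr}(QMQ^T),\qquad e_M^*=\inf_Ve_M(V).$$

The infimum is always taken over symplectic ROBs of size $2k$. For $M=XX^T$, we obtain the PSD functional $e_M(V)=\|QX\|_F^2$. Any orthonormal, symplectic ROB shows that $e_M^*\le\operatorname{tr}M$.

We express $e_M$ in the classical normal form of a real subspace by its Kähler angles, see e.g. [7]. For $A\in\mathbb R^{2n\times2}$, let $A^\sharp=JAJ_2^T$. Then $(A^\sharp)^\sharp=A$ and $(A^\sharp)^TB^\sharp=J_2A^TBJ_2^T$.

**Proposition 1 (Normal form).** *Every subspace $\mathcal U$ of dimension $2k$ has an orthonormal basis $[U_1,\dots,U_k]$, $U_j\in\mathbb R^{2n\times2}$, with $U_j^TU_j^\sharp=c_jI_2$, $c_j\in[0,1]$, and $U_i^TU_j^\sharp=0$ for $i\ne j$. Given such a basis, put $s_j^2=1-c_j^2$ and $Z_j=U_j^\sharp-c_jU_j$. The blocks $Z_j$ are orthogonal to $\mathcal U$ and to each other, and*

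$$Z_j^TZ_j=s_j^2I_2,\qquad Z_j^\sharp=s_j^2U_j-c_jZ_j.\tag{2}$$

*The subspace is spanned by a symplectic ROB $V$ if and only if all $c_j>0$. In this case*

$$e_M(V)=\operatorname{tr}M-\sum_j|U_j|_M^2+\sum_j\frac{|Z_j|_M^2}{c_j^2},\qquad\|P\|_F^2=\sum_j\frac2{c_j^2}.\tag{3}$$

*Proof.* In an orthonormal basis of $\mathcal U$, the symplectic form is represented by a skew-symmetric matrix of norm at most one. Its real Schur form $\operatorname{diag}(c_1J_2,\dots,c_kJ_2)$ gives the basis, and the form is non-degenerate exactly if all $c_j>0$. The orthogonality relations and (2) follow by inserting the definition of $Z_j$.

The matrix $\sum_jc_j^{-1}U_j(U_j^\sharp)^T$ fixes $\mathcal U$ and annihilates $(J\mathcal U)^\perp$. Hence

$$P=\sum_jU_jU_j^T+\sum_jc_j^{-1}U_jZ_j^T.$$

The matrices $I-\sum_jU_jU_j^T$ and $U_1Z_1^T,\dots,U_kZ_k^T$ have mutually orthogonal ranges, which gives the first formula in (3). The second follows from $2+2s_j^2/c_j^2=2/c_j^2$. ∎

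### 2.2 Test error and excess error

Let $\pi$ be a probability distribution on the closed unit ball of $\mathbb R^{2n}$. The snapshot matrix $X=[x_1,\dots,x_m]$ has $m\ge2k$ independent columns with distribution $\pi$. We set

$$C=\mathbb E\,x_1x_1^T,\qquad\widehat C=\tfrac1mXX^T.$$

Then $e_{\widehat C}(V)$ is the training error of $V$, and $e_C(V)=\int\|Qx\|_2^2\,d\pi(x)$ is its test error.

**Definition 1 (Excess error).** A *technique of size $2\ell$* is a measurable, possibly randomized, map from $X$ to a symplectic ROB $\widehat V\in\mathbb R^{2n\times2\ell}$. Its excess error and its worst-case excess error are

$$\Delta(\pi)=\mathbb E\,e_C(\widehat V)-e_C^*,\qquad\Delta_{\max}=\sup_\pi\Delta(\pi).$$

The reference value $e_C^*$ belongs to size $2k$ even if $\ell>k$.

Every $\pi$ can occur in MOR. The flow of a linear Hamiltonian system is invertible, so a suitable random initial value produces a state with distribution $\pi$ at any prescribed time.

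As a benchmark, we combine the doubling argument of [4, Section 3.3] with the standard estimate for the POD [14, Proposition 2.2].

**Proposition 2 (Orthonormal ROBs of twice the size).** *The PSD Complex SVD of size $4k$ satisfies $\Delta_{\max}\le\sqrt{8k/m}$.*

*Proof.* Let $V$ be symplectic of size $2k$. Let $\Pi$ be the orthogonal projection onto a $J$-invariant space of dimension $4k$ that contains $\mathcal V$, so that $\operatorname{tr}((I-\Pi)C)\le e_C(V)$. The projection $\widehat\Pi$ of the PSD Complex SVD minimizes the training error among all $J$-invariant spaces of this dimension [4, Section 3.1]. Therefore

$$\operatorname{tr}\big((\Pi-\widehat\Pi)C\big)\le\operatorname{tr}\big((\Pi-\widehat\Pi)(C-\widehat C)\big)\le\sqrt{8k}\,\|C-\widehat C\|_F.$$

The claim follows from $\mathbb E\|C-\widehat C\|_F^2\le1/m$. ∎

## 3 Basis generation with a regularized PSD

### 3.1 Tilting of a subspace

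By (3), a small $c_j$ amplifies the data in the directions $Z_j$. We now enlarge the $c_j$ by tilting the subspace, partly into directions that carry little energy. Let $\nu(M)$ denote the $(n-3k+1)$-th largest eigenvalue of $M$.

**Proposition 3 (Tilting).** *Let $M\succeq0$ and $0<\delta\le1/2$. Let $\mathcal U$ be any subspace of dimension $2k$, given in normal form, with orthogonal projection $\Pi$. Let $Y=[Y_1,\dots,Y_k]$, $Y_j=[y_j,Jy_j]$, have orthonormal columns that are orthogonal to $\mathcal U+J\mathcal U$. Then there is a symplectic ROB $V'$ of size $2k$ whose normal form has the values $c_j'=c_j+\delta s_j^2\ge\delta$ and which satisfies*

$$e_M(V')\le\operatorname{tr}((I-\Pi)M)+\sum_j\frac{|Z_j|_M^2}{c_j'^2}+2\delta\operatorname{tr}M+\frac2\delta|Y|_M^2.\tag{4}$$

*Moreover, $Y$ can be chosen with $|Y|_M^2\le2k\,\nu(M)$.*

*Proof.* We treat each block separately and omit the index $j$. The identities $c'-\delta=c(1-\delta c)$ and $1-c'=(1-c)(1-\delta(1+c))$ show that $\delta\le c'\le1$. Define

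$$\varphi=1-\delta(c+c')\in[0,1],\qquad\gamma^2=\frac{\delta s^2\varphi}{1+c'},\qquad\alpha^{-2}=1+\delta^2s^2+\gamma^2.$$

With one sign common to all blocks, set

$$U'=\alpha\,(U+\delta Z\pm\gamma Y).$$

Then $U'^TU'=I_2$. From (2) and $Y^\sharp=-Y$, we get $U'^\sharp=\alpha(c'U+(1-\delta c)Z\mp\gamma Y)$, and hence

$$Z':=U'^\sharp-c'U'=\alpha\big(\varphi Z\mp(1+c')\gamma Y\big).$$

The essential point is that $Z'$ has no component along $U$. By the choice of $\gamma$,

$$U'^TZ'=\alpha^2\big(\delta\varphi s^2-(1+c')\gamma^2\big)I_2=0.$$

Blocks with different indices are orthogonal. Thus the $U_j'$ are a normal form with the values $c_j'$, and they define $V'$.

It remains to estimate (3). We have $(1+c')^2\gamma^2\le2\delta$ and

$$\alpha^{-2}-1=\delta s^2\,\frac{1+\delta-\delta c}{1+c'}\le\delta,$$

so $1-\delta\le\alpha^2\le1$. Averaging over the two signs removes the mixed terms with $Y$ and yields

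$$
\begin{aligned}
\operatorname{avg}|U'|_M^2&\ge(1-\delta)\,|U+\delta Z|_M^2\ge|U|_M^2-2\delta\big(|U|_M^2+|Z|_M^2\big),\\
\operatorname{avg}|Z'|_M^2&\le|Z|_M^2+2\delta|Y|_M^2.
\end{aligned}
$$

Since $\sum_j(|U_j|_M^2+|Z_j|_M^2)\le\operatorname{tr}M$ and $c_j'\ge\delta$, inequality (4) holds on average, and thus for one of the signs.

Finally, $\mathcal U$ and the $n-3k$ leading eigenvectors of $M$ generate a $J$-invariant space of dimension at most $2n-2k$. We choose $Y$ in its orthogonal complement, which is $J$-invariant as well. There, $v^TMv\le\nu(M)\|v\|_2^2$. ∎

### 3.2 Stability of the regularized PSD

**Definition 2 (Regularized PSD).** For $\lambda>0$ and $M\succeq0$, let $V_M$ be a global minimizer of

$$e_M(V)+R(V),\qquad R(V)=3\lambda\|P\|_F^2=6\lambda\sum_jc_j^{-2},$$

over the symplectic ROBs of size $2k$.

The functional depends only on the span of $V$. On its sublevel sets the $c_j$ are bounded away from zero, so these sets are compact in the Grassmannian and a minimizer exists. Since $\|Q\|_F^2=2n-4k+\|P\|_F^2$, the ROB $V_{\widehat C}$ solves the ordinary PSD for the snapshot matrix $[X,\ \sqrt{3\lambda m}\,I_{2n}]$.

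**Definition 3 (Closeness).** Two matrices $M,\widehat M\succeq0$ are *$\lambda$-close* if $\big||v|_M-|v|_{\widehat M}\big|\le\sqrt\lambda\,\|v\|_2$ for all $v\in\mathbb R^{2n}$.

**Proposition 4 (Stability).** *Let $M,\widehat M\succeq0$ have trace at most one. Then $e_M(V_{\widehat M})\le1+1/(3\lambda)$. If the two matrices are $\lambda$-close, then*

$$e_M(V_{\widehat M})\le e_M^*+38\,t,\qquad t=\max\big\{(k\lambda)^{1/3},\,(k\nu(M))^{1/2}\big\}.$$

*Proof.* Comparing $V_{\widehat M}$ with an orthonormal, symplectic ROB, we find for its normal form

$$\sum_j\frac{|Z_j|_{\widehat M}^2}{c_j^2}+6\lambda\sum_j\frac{s_j^2}{c_j^2}\le1.$$

Together with (3) and $|Z_j|_M^2\le2s_j^2$, this proves the first claim. For close matrices we have $|Z_j|_M^2\le2|Z_j|_{\widehat M}^2+4\lambda s_j^2$, so that $e_M(V_{\widehat M})\le3$. We may therefore assume $t\le1/4$, and we set $\delta=2t$.

Let $N\in\{M,\widehat M\}$. For each symplectic ROB $V$, we fix a normal form and define

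$$\varepsilon_j=1-\frac{c_j}{c_j'}=\frac{\delta s_j^2}{c_j'},\qquad T_N(V)=\sum_j\varepsilon_j\frac{|Z_j|_N^2}{c_j^2}.$$

We show (i) that $T_N+R$ is small at a regularized minimizer, (ii) that $T_N+R$ controls the change of the error between $M$ and $\widehat M$, and (iii) that the assertion follows.

(i) Closeness implies $\widehat M\preceq2M+2\lambda I$, hence $\nu(N)\le2\nu(M)+2\lambda$. We apply Proposition 3 and use $c_j'^{-2}\le(1-\varepsilon_j)c_j^{-2}$, $R(V')\le6k\lambda/\delta^2$ and $\delta\le1/2$. For every $V$, this gives

$$e_N(V_N)+R(V_N)\le e_N(V')+R(V')\le e_N(V)-T_N(V)+\beta,$$

where $\beta=2\delta+8k\nu(M)/\delta+10k\lambda/\delta^2$. Taking first the infimum over $V$ and then $V=V_N$, we obtain

$$e_N(V_N)+R(V_N)\le e_N^*+\beta,\qquad T_N(V_N)+R(V_N)\le\beta.\tag{5}$$

(ii) By closeness, $\big||v|_M^2-|v|_{\widehat M}^2\big|\le2\sqrt\lambda\,\|v\|_2|v|_N+\lambda\|v\|_2^2$. For every matrix $A$ and every $0<\varepsilon\le1$, it follows that

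$$\big||A|_M^2-|A|_{\widehat M}^2\big|\le\varepsilon|A|_N^2+\frac{2\lambda}\varepsilon\|A\|_F^2.$$

We use this for $A=[U_1,\dots,U_k]$ with $\varepsilon=\delta$, and for each $Z_j\ne0$ with $\varepsilon=\varepsilon_j$. In the latter case,

$$\frac{4\lambda s_j^2}{\varepsilon_jc_j^2}=\frac{4\lambda c_j'}{\delta c_j^2}\le\frac{4\lambda}{\delta c_j}+\frac{4\lambda}{c_j^2}\le\frac{2\lambda}{\delta^2}+\frac{6\lambda}{c_j^2}.$$

With $f_N=e_N-\operatorname{tr}N$, formula (3) therefore yields

$$|f_M(V)-f_{\widehat M}(V)|\le\delta+\frac{4k\lambda}{\delta^2}+T_N(V)+R(V).\tag{6}$$

(iii) By (5) and (6), the functionals $f_M$ and $f_{\widehat M}$ differ by at most $\beta'=\beta+\delta+4k\lambda/\delta^2$ at both $V_M$ and $V_{\widehat M}$. The minimality of $V_{\widehat M}$ gives

$$f_M(V_{\widehat M})\le f_{\widehat M}(V_M)+R(V_M)+\beta'\le f_M(V_M)+R(V_M)+2\beta'.$$

With the first inequality in (5), we arrive at

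$$e_M(V_{\widehat M})-e_M^*\le\beta+2\beta'=8\delta+\frac{24k\nu(M)}\delta+\frac{38k\lambda}{\delta^2}\le38\,t.\qquad∎$$

### 3.3 Test error of the regularized PSD

We use Minsker's form of the matrix Bernstein inequality [12, Theorem 3.1]. Let $S_1,\dots,S_m$ be independent, centred, symmetric random matrices with $\|S_i\|_2\le L$. Put $\Sigma=\sum_i\mathbb ES_i^2$ and $\sigma^2=\|\Sigma\|_2$. If $y>0$ and $y^2\ge\sigma^2+Ly/3$, then

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|_2>y\Big)\le14\,\frac{\operatorname{tr}\Sigma}{\sigma^2}\exp\Big(-\frac{y^2/2}{\sigma^2+Ly/3}\Big).\tag{7}$$

The weighting by $(C+tI)^{-1/2}$ in the next proof is a standard device, see e.g. [15].

**Proposition 5 (Upper bound).** *With $\lambda=72\ln(m)/m$, the technique $X\mapsto V_{\widehat C}$ satisfies, for every $\pi$ and every measurable choice of the minimizer,*

$$\Delta(\pi)\le160\Big(\frac{k\ln m}m\Big)^{1/3}+38\sqrt{k\,\nu(C)}.$$

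*Proof.* We first bound the probability that $C$ and $\widehat C$ are not $\lambda$-close. It is zero if $\lambda\ge1$, so let $\lambda<1$. Put $t_0=\lambda/9$ and consider the grid of all $t=2^it_0\le1$ with integer $i\ge0$.

For such a $t$, let $A=(C+tI)^{-1/2}$ and

$$S_i=\operatorname{diag}\big(A(x_ix_i^T-C)A,\ \pm t^{-1/2}\big),$$

with independent uniform signs in the last entry. Since $0\preceq Ax_ix_i^TA\preceq I/t$, we may take $L=1/t$. The second moment of the first block is at most $ACA/t$, which has norm at most $1/t$ and trace at most $1/t^2$. Hence $\sigma^2=m/t$ and $\operatorname{tr}\Sigma/\sigma^2\le2/t$.

For $y=m\sqrt{t_0/t}$, the fraction in the exponent of (7) is at least $3mt_0/8=3\ln m$. In particular, (7) applies. We sum it over the grid. Outside an event of probability $56/(t_0m^3)=7/(m^2\ln m)$, we then have

$$|v^T(\widehat C-C)v|\le\sqrt{t_0/t}\,\big(v^TCv+t\big)$$

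for all unit vectors $v$ and all grid points $t$.

Given $v$, choose the largest grid point $t\le\max\{|v|_C^2,t_0\}$. Then $|v|_C^2\le2t$, and the right-hand side is at most $3\sqrt{t_0t}$. If $|v|_C^2\ge t_0$, division by $|v|_C\ge\sqrt t$ gives $\big||v|_{\widehat C}-|v|_C\big|\le3\sqrt{t_0}$. Otherwise $t=t_0$, and this difference is at most $\sqrt{3t_0}$. So the matrices are $\lambda$-close.

We now apply Proposition 4. The exceptional event contributes at most $\frac7{m^2\ln m}\cdot\frac4{3\lambda}\le\frac1m$ to the expectation. The assertion follows from $1/m\le(k\ln(m)/m)^{1/3}$ and $38\cdot72^{1/3}+1<160$. ∎

**Remark 1 (The second term).** Since $\operatorname{tr}C\le1$, we have $\nu(C)\le1/(n-3k+1)$, which is at most $4/n$ for $n\ge4k$. For $n\ge6k$, the optimality of the POD gives $e_C^*\ge(n-5k+1)\,\nu(C)$. The second term is then at most $94\sqrt{e_C^*\,k/n}$. It vanishes if $\operatorname{rank}C\le n-3k$.

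## 4 Lower bounds for arbitrary basis generation techniques

In this section, a ROB may have $2\ell$ columns with $k\le\ell<2k$. We write

$$r=2k,\qquad d=2k-\ell,\qquad\theta=d/k\in(0,1].$$

The case of equal sizes is $\theta=1$.

### 4.1 Symplectic projection of isotropic data

Let $E_1$ contain the unit vectors of the first $r$ positions, $E_2$ those of the first $r$ momenta, and $E_3$ the remaining $z=2n-2r$ unit vectors. For a symplectic ROB of size $2\ell$, we put $P_{ij}=E_i^TPE_j$, $Q_{ij}=E_i^TQE_j$ and

$$a=\|QE_1\|_F^2,\qquad b=\|QE_2\|_F^2,\qquad u=\|P_{13}\|_F^2.$$

The span of $E_1$ is isotropic, i.e. $E_1^TJE_1=0$. The next proposition shows that a projection which is accurate on this span must strongly amplify both $E_2$ and $E_3$. These two effects cause the two terms in (1).

**Proposition 6 (Amplification).** *Every symplectic ROB of size $2\ell$ satisfies*

$$d^2\le2a\big(r+\sqrt{rb}\big),\tag{8}$$

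$$d^2\le a\,(r+u),\tag{9}$$

$$\|QE_3\|_F^2\ge z+u+4d-4\sqrt{ra}.\tag{10}$$

*Proof.* Reading $JP=P^TJ$ blockwise gives

$$P_{22}=P_{11}^T,\qquad\|P_{23}\|_F=\|P_{31}\|_F,\qquad\|P_{32}\|_F=\|P_{13}\|_F.$$

Furthermore, $E_2^T=E_1^TJ$ and $JQ=Q^TJQ$ imply $P_{21}=-(QE_1)^TJ(QE_1)$. Thus $\|P_{21}\|_*\le a$.

For $t>0$, consider

$$N_t=\begin{bmatrix}P_{11}&tP_{12}\\t^{-1}P_{21}&P_{22}\end{bmatrix}\in\mathbb R^{2r\times2r}.$$

This matrix is similar to a submatrix of $P$, so its rank is at most $2\ell$. Hence $I-N_t$ acts as the identity on a space of dimension $2d$, and

$$2d\le\|I-N_t\|_*\le2\|Q_{11}\|_*+t\|P_{12}\|_*+t^{-1}\|P_{21}\|_*\le2\sqrt{ra}+t\sqrt{rb}+a/t.$$

The infimum over $t$ yields $d\le\sqrt{ra}+(a\sqrt{rb})^{1/2}$, which implies (8).

From $\operatorname{tr}P=2\ell$ and $P^2=P$, we obtain

$$-\operatorname{tr}P_{33}=2d-2\operatorname{tr}Q_{11},\qquad P_{33}-P_{33}^2=P_{31}P_{13}+P_{32}P_{23}.\tag{11}$$

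Every $\mu\in\mathbb C$ satisfies $-\operatorname{Re}\mu\le|\mu-\mu^2|$, because $|1-\mu|\ge1$ whenever $\operatorname{Re}\mu\le0$. We sum this over the eigenvalues of $P_{33}$. By Weyl's inequality, the moduli of the eigenvalues of a matrix sum to at most its nuclear norm. Therefore

$$-\operatorname{tr}P_{33}\le\|P_{33}-P_{33}^2\|_*\le2\|P_{31}\|_F\sqrt u.$$

Since $\|Q_{11}\|_F^2+\|P_{31}\|_F^2\le a$, the Cauchy–Schwarz inequality gives

$$d\le\sqrt r\,\|Q_{11}\|_F+\sqrt u\,\|P_{31}\|_F\le\sqrt{a(r+u)},$$

which is (9).

Finally, $\|QE_3\|_F^2\ge u+\|I-P_{33}\|_F^2\ge u+z-2\operatorname{tr}P_{33}$. With (11) and $\operatorname{tr}Q_{11}\le\sqrt{ra}$, this proves (10). ∎

**Corollary 1.** *For $g,v>0$ and $G=\theta^2gr/16$, every symplectic ROB of size $2\ell$ satisfies*

$$ga+vb\ge\min\{G,\ G^{2/3}(vr)^{1/3}\}.$$

*Proof.* Put $y=\sqrt{b/r}$. If $y\le1$, then (8) gives $ga\ge G$. Otherwise it gives $ga\ge G/y$, while $vb=vry^2$. The sum of these two terms is at least $(G/y)^{2/3}(vry^2)^{1/3}$. ∎

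### 4.2 Dependence on the number of snapshots

We hide rare snapshots in the directions $E_2$ and average over a hypercube of distributions, as in Assouad's method [16, Chapter 2]. The optimal ROB has to guard only against the few directions that are present. A technique has to guard against all of them.

**Proposition 7 (Cube-root lower bound).** *For $n\ge3k$ and $m\ge2k$, every technique of size $2\ell$ satisfies*

$$\Delta_{\max}\ge2^{-9}\,\theta^2\,(k/m)^{1/3}.$$

*Proof.* Put $g=1/(2r)$ and $h=1/(16m)\le g/8$. Let $E_{1,j}$ and $E_{2,j}$ consist of the columns $2j-1$ and $2j$ of $E_1$ and $E_2$, respectively. For $\xi\in\{0,1\}^k$, the distribution $\pi_\xi$ has mass $g$ on each column of $E_1$ and mass $\xi_jh$ on each column of $E_{2,j}$. The remaining mass, which exceeds $1/4$, lies at the origin. We draw the $\xi_j$ independently with $\mathbb P(\xi_j=1)=\zeta:=2^{-10}\theta^2$. All expectations below include $\xi$.

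We first bound the error of the technique. Switching $\xi_j$ from $0$ to $1$ multiplies every point mass by at least $1-8h$. It thus multiplies the probability of every snapshot matrix by at least $(1-8h)^m\ge1/2$. For $b_j=\|QE_{2,j}\|_F^2$, evaluated at $\widehat V$, this gives

$$\mathbb E[b_j\mid\xi_j=1]\ge\tfrac12\,\mathbb E[b_j\mid\xi_j=0],\qquad\text{hence}\qquad\mathbb E[\xi_jb_j]\ge\tfrac\zeta2\,\mathbb E\,b_j.$$

We apply Corollary 1 with $v=\zeta h/2$ and $G=\theta^2/32\ge vr$ and obtain

$$\mathbb E\,e_C(\widehat V)=\mathbb E\Big[ga+h\sum_j\xi_jb_j\Big]\ge\mathbb E[ga+vb]\ge2^{-7}\theta^2(rh)^{1/3}.\tag{12}$$

Next we bound the optimum. For each $j$, the positions and momenta with indices $2j-1$, $2j$ and $2k+j$ form a copy of $\mathbb R^6$. These copies are $J$-invariant and mutually orthogonal, and $C$ is diagonal. We may therefore choose one symplectic pair in each copy and add the errors.

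In the $j$-th copy, we use Proposition 3 for the span of $E_{1,j}$, with $Y$ in the coordinates of index $2k+j$. Then $|Y|_C=0$, and the error is at most

$$2\xi_jh+\frac{2\xi_jh}{\delta^2}+4\delta(g+\xi_jh)\le8\delta g+\frac{3\xi_jh}{\delta^2}.$$

We let $\delta\to0$ if $\xi_j=0$, and we take $\delta=(h/g)^{1/3}\le1/2$ otherwise. This yields

$$\mathbb E\,e_C^*\le11\,\zeta k\,g^{2/3}h^{1/3}\le4\zeta(rh)^{1/3}=2^{-8}\theta^2(rh)^{1/3}.$$

We subtract this from (12) and use $rh=k/(8m)$. The average of $\Delta(\pi_\xi)$ is then at least $2^{-9}\theta^2(k/m)^{1/3}$, and so is its maximum. ∎

### 4.3 An error that snapshots do not remove

The next argument uses a contamination that is too rare to be observed reliably, an idea that goes back to Bahadur and Savage [1]. Suppose that a technique has $\Delta_{\max}<\infty$. Then, for every $\pi$,

$$\mathbb E_\pi\,b\le B:=4mr\,(1+\Delta_{\max}).\tag{13}$$

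To see this, let $\pi'$ be the mixture of $\pi$, with weight $1-1/(2m)$, and the uniform distribution on the columns of $E_2$. The test error for $\pi'$ is at least $b/(2mr)$ and the optimum is at most one. Hence $\mathbb E_{\pi'}b\le2mr(1+\Delta_{\max})$. On the other hand, $\mathbb E_{\pi'}b\ge(1-1/(2m))^m\,\mathbb E_\pi b\ge\frac12\mathbb E_\pi b$.

We test the technique on a symplectic subspace that is almost isotropic. For $0<\eta\le1/5$, let

$$D_\eta=\sqrt{1-\eta^2}\,E_1+\eta\,E_2J_{2k}.$$

This matrix has orthonormal columns and $D_\eta^TJD_\eta=2\eta\sqrt{1-\eta^2}\,J_{2k}$. So a multiple $V_\eta$ of $D_\eta$ is a symplectic ROB of size $2k$. The inequality $\|A+A'\|_F^2\ge(1-\eta)\|A\|_F^2-\|A'\|_F^2/\eta$ shows that every symplectic ROB satisfies

$$\|QD_\eta\|_F^2\ge\tfrac34a-\eta b.\tag{14}$$

**Proposition 8 (Lower bound independent of $m$).** *Let a technique of size $2\ell$ have $\Delta_{\max}<\infty$. For every $\rho\in(0,1]$, there is a distribution $\pi$ with $e_C^*\le\rho$ and*

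$$\Delta(\pi)\ge\frac{\theta^2}{32}\sqrt{\frac{\rho k}n}.$$

*In particular, every technique of size $2\ell$ has $\Delta_{\max}\ge\theta^2\sqrt{k/n}/32$.*

*Proof.* Put $g=1/(2r)$ and $w=\rho\theta^2/(32n)$. Let $\pi$ have mass $g$ on each column of $D_\eta$, mass $w$ on each column of $E_3$, and the remaining mass at the origin. The projection of $V_\eta$ fixes $D_\eta$ and annihilates $E_3$. Thus $e_C^*\le wz\le\rho$.

For any symplectic ROB $V$ of size $2\ell$, (10) and (14) give

$$e_C(V)-e_C^*\ge\tfrac34ga+wu+4wd-4w\sqrt{ra}-g\eta b.$$

Since $w\le\theta/(8r)$, we have

$$4w\sqrt{ra}\le\frac{ga}2+\frac{8w^2r}g\le\frac{ga}2+4wd.$$

With (9) and the inequality of arithmetic and geometric means, it follows that

$$e_C(V)-e_C^*\ge\frac{ga}4+w(r+u)-wr-g\eta b\ge d\sqrt{gw}-wr-g\eta b.$$

Here $d\sqrt{gw}=2\theta\sqrt{wr/32}$. Moreover, $wr\le\theta^2/32$ implies $wr\le\theta\sqrt{wr/32}$. We insert $V=\widehat V$, take expectations and use (13) to obtain

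$$\Delta(\pi)\ge\theta\sqrt{\frac{wr}{32}}-g\eta B=\frac{\theta^2}{32}\sqrt{\frac{2\rho k}n}-g\eta B.$$

As $B$ does not depend on $\eta$, a sufficiently small $\eta$ proves the claim. ∎

For $\ell=k$ and $n\ge6k$, this bound matches the second term of Proposition 5 also in its dependence on the optimal error, see Remark 1.

The same construction applies to the techniques in current use.

**Proposition 9 (Techniques that stay close to the snapshots).** *Let $\ell=k$ and $m\ge4k\ln(8k)$.*

*(i) If $\operatorname{colspan}\widehat V\subset\operatorname{colspan}[X,JX]$ whenever $\operatorname{rank}X\ge2k$, then $\Delta_{\max}\ge1/16$.*

*(ii) If $\operatorname{colspan}\widehat V=\operatorname{colspan}X$ whenever the latter is a symplectic subspace of dimension $2k$, then $\Delta_{\max}=\infty$. This covers the PSD SVD-like decomposition and every technique that returns a global minimizer of the PSD when one exists.*

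*Proof.* Assume $\Delta_{\max}<\infty$ and take $\pi$ from the previous proof with $w=0$. Then $e_C^*=0$. With probability at least $1-re^{-m/(2r)}\ge3/4$, all columns of $D_\eta$ occur among the snapshots. On this event, both (i) and (ii) place $\widehat V$ in the span of $[E_1,E_2]$. Hence $u=0$, and (9) gives $a\ge k/2$.

By (13) and (14), $\Delta(\pi)\ge\frac34g\cdot\frac34\cdot\frac k2-g\eta B=\frac9{128}-g\eta B$. A small $\eta$ proves (i).

In case (ii), we also have $QD_\eta=0$ on this event. Then (14) gives $b\ge3k/(8\eta)$, which contradicts (13) for small $\eta$.

It remains to check the two examples. Let $X$ span a symplectic subspace of dimension $2k$. The PSD functional then vanishes exactly for the ROBs of this subspace. Moreover, both $X$ and $X^TJX$ have rank $2k$, so there are exactly $k$ weighted symplectic singular values. The PSD SVD-like decomposition neglects none of them and has training error zero [4, Section 3.2]. ∎

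### 4.4 Interplay of basis size and attainable error

**Corollary 2 (Optimal worst-case excess error).** *Let $n\ge4k$ and $m\ge2k$. Then (1) holds for techniques of size $2k$. For techniques of size $2\ell$ with $k\le\ell<2k$, the lower bound in (1) holds with the additional factor $(2-\ell/k)^2$. With size $4k$, one can achieve $\Delta_{\max}\le\sqrt{8k/m}$.*

*Proof.* The lower bounds follow from Propositions 7 and 8. The upper bounds are Proposition 5 with Remark 1, and Proposition 2. ∎

The exponent $1/3$ already appears for a fixed snapshot matrix.

**Proposition 10 (PSD and POD of the same size).** *Let $X$ be a matrix with $2n$ rows and $\|X\|_F=1$, and let $\tau=\sum_{i>2k}\sigma_i(X)^2$ be its POD error of size $2k$.*

*(i) If $\operatorname{rank}X\le n-3k$, then $e_{XX^T}^*\le4\tau^{1/3}$.*

*(ii) For every $\tau\in(0,1/2]$, there is such a matrix of rank $4k$ for which every symplectic ROB of size $2\ell$, $k\le\ell<2k$, has $\|QX\|_F^2\ge\theta^2\tau^{1/3}/32$.*

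*Proof.* (i) Apply Proposition 3 to the POD space and $M=XX^T$. Here $\nu(M)=0$ and $\sum_j|Z_j|_M^2\le\tau$. Thus $e_M^*\le\tau+\tau/\delta^2+2\delta$ for all $0<\delta\le1/2$. We take $\delta=\tau^{1/3}$ if $0<\tau\le1/8$, and we let $\delta\to0$ if $\tau=0$. For $\tau>1/8$, the claim follows from $e_M^*\le1$.

(ii) Take $X=[\sqrt g\,E_1,\ \sqrt v\,E_2]$ with $g=(1-\tau)/r$ and $v=\tau/r$. Then $\|QX\|_F^2=ga+vb$, and Corollary 1 applies with $\theta^2/32\le G\le1$. ∎

## 5 Summary and conclusions

We determined how closely the optimum of the PSD can be approached on unseen data, for independent, bounded snapshots with $n\ge4k$ and $m\ge2k$. A small worst-case excess error $\epsilon$ at size $2k$ requires $m$ of order at least $k/\epsilon^3$ and $n$ of order at least $k/\epsilon^2$. Up to constants and a logarithmic factor in $m$, these two conditions are also sufficient. A large phase space helps because it offers directions of little energy into which the basis can be tilted.

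The question raised in [4] therefore has a statistical side. Even an exact solver for the PSD has unbounded worst-case test error, whereas the same solver applied to an augmented snapshot matrix is nearly optimal. The doubling of the basis size in [4, Section 3.3] is exactly what is needed to recover the square-root rate.

The lower bounds are worst-case statements whose distributions depend on $m$ and on the technique. They do not exclude convergence for a fixed model, and they are compatible with the experiments in [4]. All results concern the projection error and not the error of the reduced dynamics. The upper bound assumes a global minimizer of a non-convex problem, for which we claim no efficient algorithm, and its constants are not optimized. Whether the factor $(\ln m)^{1/3}$ in (1) can be removed remains open.
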